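# The Value of a Weight in a Sparse Threshold Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear threshold function that uses at most $s$ of $n$ real features can adapt to data through its choice of features and through their weights. We ask how much the second freedom adds to the first. Writing $L=\log_2(2n/s)$, we show that without a bias the VC dimension of these functions is $sL+(s-1)\log_2L+O(s)$. For fixed $s$ this determines it to within an additive constant, where earlier bounds differed by a factor of two. We then show that a bias is worth at least half as much as an ordinary weight but, for fixed $s$, strictly less than a whole one. Its exact value is tied to the halving-line problem.

**Keywords:** linear threshold, sparsity, VC dimension, feature selection, halving lines.

## 1 Introduction

Suppose that a learner fits examples with a linear threshold function using at most $s$ of $n$ real-valued features. Van Horn and Martinez (1994) measured the benefit of this restriction by showing that the VC dimension is less than $2.71(s+1)\lg(en/(s+1))$, where $\lg=\log_2$. Their proof multiplies the number of feature sets by the number of dichotomies that the weights can produce on each. For functions without a bias, Abramovich and Grinshtein (2019) place the VC dimension between $s\lg(2n/s)$ and $2s\lg(en/s)$, and Ahsen and Vidyasagar (2019) give similar bounds. Up to $O(s)$, these lower bounds are accounted for by the choice of features alone.

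What, then, are the weights worth? On a fixed feature set, each weight adds one to the VC dimension. The counting argument allows each to add about $\lg\lg(n/s)$ when the features may also be chosen. To attain this, different feature sets must produce largely different dichotomies and yet leave none out.

In section 2 we show that this can be done. Put $L=\lg(2n/s)$. For all $1\le s\le n$, the VC dimension without a bias is
$$sL+(s-1)\lg L+O(s).$$
One weight is lost to scaling, and every other weight is worth $\lg L$ examples, up to an additive constant.

In section 3 we restore the bias, which behaves differently from the other weights. We prove the following:

- Up to $O(s)$, the bias adds between $\frac12\lg L$ and $\lg L$. The VC dimension is therefore $s(L+\lg L+O(1))$ whenever $s\ge\lg L$.
- For fixed $s$ the bias adds at most $(1-\epsilon_s)\lg L+O(1)$, where $\epsilon_s>0$. Thus the counting bound is no longer attained.
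- For fixed $s\ge2$ it adds at least $\frac12\lg L+\Omega(\sqrt{\lg L})$. The extra term comes from planar point sets with many halving lines.

Together with a recent upper bound on halving lines, these results give VC dimension $2\lg n+(\frac32+o(1))\lg\lg n$ for $s=2$. For fixed $s\ge3$ we identify the coefficient contributed by the bias only conditionally, on an open problem about halving hyperplanes.

## 2 The value of a weight

### 2.1 Preliminaries

We first fix notation and record what counting gives. Implied constants are absolute unless $s$ is said to be fixed.

**Definition 1** *For $1\le s\le n$, $H[s]$ is the set of functions $\mathbf x\mapsto\operatorname{sign}(\mathbf w\cdot\mathbf x+b)$ on $\mathbb R^n$ for which $\mathbf w$ has at most $s$ non-zero entries. $H_0[s]$ consists of those with $b=0$.*

**Definition 2** *A* pattern *of length $m$ is an element $\mathbf z$ of $\{\pm1\}^m$. A vector $\mathbf y\in\mathbb R^m$* has pattern *$\mathbf z$ if $z_iy_i>0$ for all $i$.*

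List $m$ points of $\mathbb R^n$ as the rows of a matrix, so that each feature is a column in $\mathbb R^m$. The points are *shattered* by $H_0[s]$ if every pattern is the pattern of a linear combination of at most $s$ features. For $H[s]$ we may also add a multiple of the all-ones vector $\mathbf 1$. The VC dimension, written VCdim, is the largest size of a shattered set. Since the inequalities are strict, it does not matter whether weights are real or rational.

**Theorem 1** (Cover, 1965) *The vectors in a subspace of $\mathbb R^m$ of dimension at most $d+1$ have at most $2\sum_{i\le d}\binom{m-1}{i}$ different patterns.*

The argument of Van Horn and Martinez, with the lower-order terms kept, gives the following.

**Theorem 2** *$\operatorname{VCdim}(H_0[s])\le sL+(s-1)\lg L+7s$, and $\operatorname{VCdim}(H[s])\le sL+s\lg L+7s$.*

**Proof.** Let $d=s-1$ in the first case and $d=s$ in the second. Suppose that $m\ge s$ points are shattered, and put $x=m/s$. We have $x^{-d}\sum_{i\le d}\binom mi\le(1+1/x)^m\le e^s$, so Theorem 1 gives
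$$2^m\le 2(en/s)^se^sx^d.$$
Hence $x\le L+3+(d/s)\lg x$. As $\lg x\le x/2+1$, this implies $x\le10L$. Substituting back, we get $m\le sL+3s+d\lg(10L)$. □

### 2.2 Two features

We build the lower bound from two lists of features, with one feature to be chosen from each.

**Definition 3** *Let $m\ge0$ be even and let $U,V\subset\mathbb R^m$ be finite. The pair $(U,V)$* covers *$\mathbf z$ if $\mathbf u+\theta\mathbf v$ has pattern $\mathbf z$ for some $\mathbf u\in U$, $\mathbf v\in V$ and $\theta>0$. It* covers $\mathbf z$ with bias *if some $\mathbf u+\theta\mathbf v+b\mathbf 1$, with $b\in\mathbb R$, has pattern $\mathbf z$.*

**Definition 4** *The* size *of $(U,V)$ is $2^{-m/2}\max(|U|,|V|)$. We write $\nu(m)$ for the least size of a pair that covers all patterns of length $m$, and $\nu^*(m)$ for the least size of a pair that covers them all with bias.*

Size 1 is achieved by letting each feature control half of the coordinates. We will show that tuning $\theta$ reduces this to $O(m^{-1/2})$. The first step is to cover a constant fraction of the patterns with random lists. This is a second-moment form of the random coding used for multiple-access channel resolvability (Steinberg, 1998).

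**Lemma 3** *Let $m\ge2$ be even and let $X,Y$ be independent real random variables. For $1\le i\le M$ let $h_i=\operatorname{sign}(Y+\theta_iX+b_i)$, where $\theta_i>0$ and $h_i\ne0$ almost surely. Suppose that*

1. *$|\mathbb Eh_i|\le m^{-1/2}$ for all $i$;*
2. *$\mathbb E(h_i\mid X)$ and $\mathbb E(h_i\mid Y)$ have mean square at most $0.41$ for all $i$;*
3. *$\sigma\ge0.998^m$ and $\sigma^2\ge M^{-2}\sum_{i,j}\Pr[h_i=h_j]^m$.*

*Then some pair of size at most $2\sigma$ covers at least $2^m/6$ patterns with bias. If all $b_i=0$, it covers them without bias.*

**Proof.** Let $N=\lceil\sigma2^{m/2}\rceil$. Since $0.998\sqrt2>1.41$, we have $1.41^m\le N\le2\sigma2^{m/2}$. Draw vectors $\mathbf u_1,\dots,\mathbf u_N$ with entries distributed as $Y$, and $\mathbf v_1,\dots,\mathbf v_N$ with entries distributed as $X$, all independently. To a triple $(f,g,i)$ assign the pattern of $\mathbf u_f+\theta_i\mathbf v_g+b_i\mathbf 1$.

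Choose two triples $(f,g,i)$ and $(f',g',j)$ uniformly and independently. We bound the probability, over the triples and the lists, that their patterns coincide. Given the triples, the $m$ coordinates are independent, and two random signs $h,h'$ agree with probability $(1+\mathbb Ehh')/2$.

- If $f\ne f'$ and $g\ne g'$, the patterns coincide with probability $2^{-m}(1+\mathbb Eh_i\,\mathbb Eh_j)^m\le e2^{-m}$.
- The case $f=f'$, $g\ne g'$ has probability at most $1/N$. In each coordinate the expected product of the signs is $\mathbb E[\mathbb E(h_i\mid Y)\mathbb E(h_j\mid Y)]\le0.41$, by Cauchy–Schwarz. This case contributes at most $1.41^m2^{-m}/N\le2^{-m}$.
- The case $f\ne f'$, $g=g'$ likewise contributes at most $2^{-m}$.
- The case $f=f'$, $g=g'$ contributes at most $\sigma^2/N^2\le2^{-m}$.

The total is less than $6\cdot2^{-m}$. Fix lists for which the probability over the triples alone is also below this value. Two independent draws from a distribution on $k$ values coincide with probability at least $1/k$, so at least $2^m/6$ patterns occur. □

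The second step covers the remaining patterns. It adapts a recursion from the theory of covering codes (Cooper, Ellis & Kahng, 2002; Krivelevich, Sudakov & Vu, 2003).

**Lemma 4** *If a pair of size at most $\tau$ covers at least $2^m/6$ patterns of length $m$, then for every integer $K\ge1$,*
$$\nu((2K+1)m)\le2K\tau+(5/6)^K\nu(m).$$
*The same holds for covering with bias and $\nu^*$. Both $\nu$ and $\nu^*$ are non-increasing and at most 1.*

**Proof.** Suppose that $(U,V)$ covers a set $G$ of patterns, and let $A\subseteq\{\pm1\}^r$. For $T>0$ form the *padded* lists
$$U'=\{(\mathbf u,T\mathbf a,\mathbf 0):\mathbf u\in U,\ \mathbf a\in A\},\qquad V'=\{(\mathbf v,\mathbf 0,T\mathbf a):\mathbf v\in V,\ \mathbf a\in A\}.$$
They cover $G\times A\times A$. This is also true with bias: fix one choice of $\theta$ and $b$ for each pattern in $G$, and take $T$ larger than every $|b|$ and $|b|/\theta$. Padding multiplies the size by $|A|/2^r$. Taking $A=\{\pm1\}^r$ proves the last assertion, since $\nu(0)=\nu^*(0)=1$.

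Now let $G$ be the set covered by the given pair, and cut a pattern of length $(2K+1)m$ into blocks of length $m$. For each $i\le2K$, padding and permuting coordinates gives a pair of size at most $\tau$ that covers every pattern whose $i$-th block lies in $G$.

All other patterns lie in $A\times A\times\{\pm1\}^m$, where $A=(\{\pm1\}^m\setminus G)^K$. By padding an optimal pair for the last block, we cover these with size at most $(5/6)^K\nu(m)$. Finally, take the union of all the first lists and the union of all the second lists. □

**Theorem 5** *$\nu(m)=O(m^{-1/2})$.*

**Proof.** Let $X$ be uniform on $\{\pm1\}$ and $Y$ uniform on $[-1,1]$. For $1\le i\le m$ let $\theta_i=0.6+0.03i/m$ and $b_i=0$.

By symmetry $\mathbb Eh_i=0$. We have $\mathbb E(h_i\mid X)=\theta_iX$, which has mean square at most $0.63^2<0.41$. Also $\mathbb E(h_i\mid Y)$ is $0$ when $|Y|<\theta_i$ and $\operatorname{sign}Y$ when $|Y|>\theta_i$, so it has mean square $1-\theta_i\le0.4$. Since $\Pr[h_i\ne h_j]=|\theta_i-\theta_j|/2$,
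$$m^{-2}\sum_{i,j}\Pr[h_i=h_j]^m\le\frac1m\sum_{t\in\mathbb Z}e^{-0.015|t|}<\frac{144}m.$$
Moreover $\sqrt m\,0.998^m<10$ for all $m$. Thus Lemma 3 applies with $\sigma=12/\sqrt m$.

Let $F(m)=\sqrt m\,\nu(m)$ and apply Lemma 4 with $K=15$. As $\sqrt{31}(5/6)^{15}<1/2$, we obtain
$$F(31m)\le720\sqrt{31}+F(m)/2.$$
So $F$ is bounded on the numbers $2\cdot31^j$. Since $\nu$ is non-increasing, $F$ is bounded on all even numbers. □

### 2.3 Effect of the weights on VC dimension

Only the ratio of two weights was used above. The ratios of consecutive weights can be set independently, so $s-1$ copies of the construction can be linked in a path.

**Theorem 6** *For all $1\le s\le n$,*
$$\operatorname{VCdim}(H_0[s])=sL+(s-1)\lg L+O(s).$$

**Proof.** The upper bound is in Theorem 2. For the lower bound let $q=\lfloor\sqrt{n/s}\rfloor$, so that $q^2\ge2^{L-3}$, and let $m_0=\lfloor\lg q\rfloor\ge L/2-O(1)$.

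There is an even $m_1\ge L+\lg L-O(1)$ such that two lists of at most $q$ vectors cover all patterns of length $m_1$. To see this, take the largest even $m_1\le L+\lg L-c$, where $c$ is a large constant. If $m_1\ge L/2$, Theorem 5 gives $2^{m_1}\nu(m_1)^2=O(2^{L-c})$, which is at most $q^2$. Otherwise $L$ is bounded, and $m_1=0$ will do.

Divide the rows of the matrix into blocks $B_0,\dots,B_s$. For $1\le j<s$, block $B_j$ has $m_1$ rows and carries such a pair of lists $(U_j,V_j)$. The two end blocks have $m_0$ rows each and carry the lists $V_0=U_s=\{\pm1\}^{m_0}$.

For each $1\le j\le s$, $\mathbf v\in V_{j-1}$ and $\mathbf u\in U_j$, create a feature $\phi_j(\mathbf v,\mathbf u)$ equal to $\mathbf v$ on $B_{j-1}$, to $\mathbf u$ on $B_j$, and to zero elsewhere. This uses at most $sq^2\le n$ features. Set any others to zero.

Given a pattern $\mathbf z$, let $\mathbf v_0$ and $\mathbf u_s$ be its restrictions to the end blocks. For $1\le j<s$, choose $\mathbf u_j\in U_j$, $\mathbf v_j\in V_j$ and $\theta_j>0$ so that $\mathbf u_j+\theta_j\mathbf v_j$ has the pattern that $\mathbf z$ prescribes on $B_j$. Set $w_1=1$ and $w_{j+1}=\theta_jw_j$. Then
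$$\sum_{j=1}^sw_j\,\phi_j(\mathbf v_{j-1},\mathbf u_j)$$
equals $\mathbf v_0$ on $B_0$, $w_j(\mathbf u_j+\theta_j\mathbf v_j)$ on $B_j$ for $1\le j<s$, and $w_s\mathbf u_s$ on $B_s$. It therefore has pattern $\mathbf z$. So the rows are shattered, and their number is
$$2m_0+(s-1)m_1\ge sL+(s-1)\lg L-O(s).\qquad\square$$

Solving for $n$ turns this into a statement about minimum feature sets.

**Corollary 7** *Let $m\ge s\ge1$. The least $n$ for which there are $m$ points in $\mathbb R^n$, every labeling of which can be fitted without bias using at most $s$ features, is*
$$\Theta\!\left(s\,2^{m/s}(s/m)^{1-1/s}\right).$$

**Proof.** Let $x=m/s$. By Theorem 6, $\operatorname{VCdim}(H_0[s])/s$ is within a constant of $L+(1-1/s)\lg L$. This function of $L$ has slope at least 1. It equals $x+O(1)$ at $L_0=x-(1-1/s)\lg x$, because $L_0=\Theta(x)$. Hence the least $n$ has $L=L_0+O(1)$. □

Features with many distinct values are essential here. If each feature takes a bounded number of values and $s$ is fixed, then each feature set yields a bounded number of patterns, and at most $s\lg n+O(1)$ points can be shattered.

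## 3 The value of the bias

For $s=1$ the class $H[s]$ consists of decision stumps. Its VC dimension is known to be $\lg n+\frac12\lg\lg n+O(1)$ (Gey, 2018; Leboeuf, LeBlanc & Marchand, 2020). The chain construction behind that result can be attached to the end of our path.

**Theorem 8** *For all $1\le s\le n$,*
$$sL+(s-\tfrac12)\lg L-O(s)\le\operatorname{VCdim}(H[s])\le sL+s\lg L+7s.$$

**Proof.** Only the lower bound remains. The subsets of an $r$-element set can be partitioned into $\binom r{\lfloor r/2\rfloor}$ chains (de Bruijn, van Ebbenhorst Tengbergen & Kruyswijk, 1951). This number is $O(2^r/\sqrt r)$, so it is at most $q$ for some $r\ge\frac12L+\frac12\lg L-O(1)$.

For each chain take a vector in $\mathbb R^r$ with distinct entries, ordered so that each $i$-element set in the chain indexes the $i$ largest entries. Every pattern of length $r$ is then the pattern of $\mathbf v+b\mathbf 1$ for one of these vectors $\mathbf v$ and some $b$.

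In the proof of Theorem 6, give $B_0$ $r$ rows and use these vectors as $V_0$. For each $\mathbf z$, choose $\mathbf v_0$ and $b$ to fit $B_0$, and choose everything else as before. Only finitely many biases and weight vectors occur. So if we multiply all rows outside $B_0$ by a sufficiently large constant, the bias changes no sign there. The number of shattered rows has grown by $r-m_0\ge\frac12\lg L-O(1)$. □

In particular, the factor 2.71 of Van Horn and Martinez can be replaced by $1+o(1)$ as $n/s\to\infty$. It cannot be replaced by 1, as one sees by taking $L$ large and $s\ge L$.

The bias is weaker than the other weights because most patterns have nearly as many positive entries as negative ones, and varying the bias soon destroys this balance. To make this precise we need some notions from discrete geometry.

**Definition 5** *$\kappa_s(m)$ is the maximum, over sets of $m$ points in $\mathbb R^s$, of the number of $\lfloor m/2\rfloor$-element subsets that a hyperplane strictly separates from the other points.*

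**Definition 6** *A simplex spanned by $s$ points of a finite set $P\subset\mathbb R^s$ is* halving *if exactly half of the other points lie strictly on each side of its hyperplane. For $s=2$ that hyperplane is a* halving line.

We use two standard facts, for fixed $s\ge2$ and $m$ points in general position (Matoušek, 2002, Theorem 9.2.1 and Lemmas 9.1.2 and 11.3.2).

- *Second selection lemma.* Given any $\alpha\binom ms$ of the $s$-vertex simplices spanned by $m$ points of $\mathbb R^{s-1}$, some point lies in $\Omega(\alpha^am^s)$ of them, where $a\ge1$ depends only on $s$. No point lies on the boundary of more than $O(m^{s-1})$ of them.
- *Lovász's lemma.* For $m$ points of $\mathbb R^s$, a line parallel to no halving simplex meets the relative interiors of $O(m^{s-1})$ halving simplices.

**Theorem 9** *Fix $s$.*

1. *If $\kappa_s(m)=O(m^{s-1+\delta})$, where $\delta\ge0$, then $\operatorname{VCdim}(H[s])\le s\lg n+(s-\frac12+\delta)\lg\lg n+O(1)$.*
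2. *Unconditionally, $\operatorname{VCdim}(H[s])\le s\lg n+(s-\epsilon_s)\lg\lg n+O(1)$ for some $\epsilon_s>0$.*

**Proof.** Let $m>s$ points be shattered. By Theorem 2, $m=O(\lg n)$. Each set of $s$ features gives $m$ points in $\mathbb R^s$. We may take these to be generic, since a small perturbation destroys no pattern.

Counting the patterns with $\lfloor m/2\rfloor$ positive entries gives $\binom m{\lfloor m/2\rfloor}\le n^s\kappa_s(m)$. The left side is $\Omega(2^m/\sqrt m)$, which proves part 1. It also proves part 2 for $s=1$, since $\kappa_1(m)\le2$.

For $s\ge2$ we apply the usual argument for halving simplices (Matoušek, 2002, section 11.3) to a band of levels. Call $\mathbf z$ *balanced* if $|\sum z_i|\le2\sqrt m$. By Chebyshev's inequality, at least three quarters of all patterns are balanced.

Fix a feature set, with points $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^s$, and regard the last axis as vertical. The *level* of an $s$-vertex simplex is the number of points below its hyperplane. Suppose that $\alpha\binom ms$ simplices have level within $\sqrt m+s$ of $m/2$.

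If this feature set produces $\mathbf z$, take an extreme ray of the pointed cone $\{(\mathbf w,b):z_i(\mathbf w\cdot\mathbf x_i+b)\ge0\text{ for all }i\}$. It gives a hyperplane through exactly $s$ points that separates the others as $\mathbf z$ does. Hence the feature set produces at most $2^{s+1}\alpha\binom ms$ balanced patterns.

Project vertically and apply the selection lemma. Some vertical line meets $\Omega(\alpha^am^s)$ of our simplices, all but $O(m^{s-1})$ of them in their relative interiors. The simplices of any one level become halving when at most $m$ generic points are added far above or far below. By Lovász's lemma, the line therefore meets the relative interiors of $O(m^{s-1})$ simplices of each level.

There are $O(\sqrt m)$ levels in the band, so $\alpha^a=O(m^{-1/2})$. Summing over feature sets gives $2^m=O(n^sm^{s-1/(2a)})$, and part 2 follows. □

It may seem that halving lines enter only through the method of proof, since the same features must serve in very many combinations. We now show that a point set with many halving lines really does increase the VC dimension. The idea of placing flattened copies of a set along lines through the origin is borrowed from Edelsbrunner, Valtr and Welzl (1997) and Kovács and Tóth (2020). Here it must be carried out with the two coordinates independent.

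**Lemma 10** *Let $m'$ be even and sufficiently large, and let $Q\le(m')^{1/5}$. Suppose that $k$ points $(a_j,c_j)$, with distinct integers $a_j\in[1,Q]$, have $\lambda k\ge1$ halving lines. Then*
$$\nu^*(m')^2=O\!\left(\frac{\ln^6m'}{\lambda\,(m')^{3/2}}\right).$$

**Proof.** Let $m$ be the largest even integer not exceeding $m'/(13\ln m')$. Put
$$R=\lceil\sqrt m/k\rceil,\qquad r=\lfloor\sqrt m/(24\ln m)\rfloor.$$
Since $k\le Q$ and $m'$ is large, we have $Q\le R/1000$ and $\sqrt m\le kR\le2\sqrt m$.

Let $x_j=e^{\eta a_j}$. As $\eta\to0$ we have $(x_j-1)/\eta\to a_j$. So we can fix $\eta>0$ such that each of the $\lambda k$ halving pairs is also a halving pair of the points $(x_j,c_j)$. Below, $\epsilon>0$ is sufficiently small in terms of all these data.

*The random variables.* Let $I$, $J$ and $\xi$ be uniform on $\{1,\dots,R\}$, $\{1,\dots,k\}$ and $[0,1]$ respectively. Let $Y=\pm e^{\eta I}$ with a fair sign, and let
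$$X=\begin{cases}e^{\eta(a_J+1/2)}&\text{with probability }1/4,\\ e^{\eta(a_J-1/2)}&\text{with probability }1/4,\\ -(x_J+\epsilon c_J+\epsilon^2\xi)&\text{with probability }1/2.\end{cases}$$
All choices are independent, so $X$ and $Y$ are independent. Write $a'$ for $a_J+\frac12$, $a_J-\frac12$ or $a_J$ in the three cases.

*The functions.* Choose an integer $t\in[0.6R,0.63R]$, one of the halving pairs $j_1<j_2$, and numbers $p_1,p_2\in\{1/r,\dots,(r-1)/r\}$. Let $\ell(x)=Ax+B$ be the line through $(x_{j_1},c_{j_1}+\epsilon p_1)$ and $(x_{j_2},c_{j_2}+\epsilon p_2)$. It tends to the halving line as $\epsilon\to0$, so $A$ and $B$ stay bounded. Define
$$h=\operatorname{sign}\left(Y+\frac{e^{\eta t}(X+\epsilon B)}{1+\epsilon A}\right).\tag{1}$$
The number of choices is $M=\Theta(R\lambda kr^2)=\Theta(\lambda m^{3/2}/\ln^2m)$. Since $\lambda\le Q$, we have $M\le m^2$.

Let $E_{t,j}$ be the event that $X<0<Y$, $J=j$ and $I=t+a_j$. It has probability $1/(4kR)$. Outside $E_{t,1},\dots,E_{t,k}$, the expression in (1) tends uniformly to one of finitely many non-zero limits as $\epsilon\to0$. There we have
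$$h=\operatorname{sign}Y\ \text{ if }I>t+a',\qquad h=\operatorname{sign}X\ \text{ otherwise.}\tag{2}$$
On $E_{t,j}$ we have $Y=e^{\eta t}x_j$, and the expression in (1) equals
$$\frac{\epsilon e^{\eta t}}{1+\epsilon A}\,\bigl(\ell(x_j)-c_j-\epsilon\xi\bigr).$$
Thus $h$ is constant on $E_{t,j}$ for $j\ne j_1,j_2$, and it takes each sign for $(k-2)/2$ of these $j$. On $E_{t,j_1}$ it is positive exactly when $\xi<p_1$, and on $E_{t,j_2}$ exactly when $\xi<p_2$. We now check the conditions of Lemma 3.

*Condition 1.* The two cases in which $X$ and $Y$ have the same sign cancel in $\mathbb Eh$. Let $\bar a$ be the mean of the $a_j$, and let $\beta$ be the probability that $h=-1$ given $\bigcup_jE_{t,j}$. By the halving property, $|\beta-\frac12|\le1/k$. From (2),
$$\Pr[h=1\mid Y<0<X]=\frac{t+\bar a-\frac12}R,\qquad\Pr[h=-1\mid X<0<Y]=\frac{t+\bar a-1+\beta}R.$$
The mean of $h$ is half the difference of these numbers. Hence $|\mathbb Eh|\le1/(2kR)\le m^{-1/2}$.

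*Condition 2.* If $I\le t$ then $h=\operatorname{sign}X$, and so $\mathbb E(h\mid Y)=0$. The mean square of $\mathbb E(h\mid Y)$ is therefore at most $1-t/R\le0.4$. If $I>t+Q$ then $h=\operatorname{sign}Y$, which is a fair sign independent of $X$ and $I$. Therefore $|\mathbb E(h\mid X)|\le(t+Q)/R\le0.631$, and $0.631^2<0.41$.

*Condition 3.* Let $h$ and $h'$ come from different choices, and let $t,j_1,j_2$ be those of $h$. If $h'$ has a different $t$ or a different halving pair, it is constant on at least one of $E_{t,j_1}$ and $E_{t,j_2}$. On that event $h$ takes each sign with conditional probability at least $1/r$. Otherwise $h$ and $h'$ differ in $p_1$ or $p_2$ by at least $1/r$. In both cases
$$\Pr[h\ne h']\ge\frac1{4kRr}\ge\frac{3\ln m}m.$$
The average in condition 3 is thus at most $1/M+m^{-3}\le2/M$. We may take $\sigma=\sqrt{2/M}$, since this is at least $1/m\ge0.998^m$.

Now apply Lemmas 3 and 4 with $K=\lceil6\ln m\rceil$. We have $(5/6)^K\le1/m\le\sigma$ and $(2K+1)m\le m'$. Hence $\nu^*(m')\le(4K+1)\sigma$, whose square is $O(\ln^4m/(\lambda m^{3/2}))$. Since $m=\Theta(m'/\ln m')$, the lemma follows. □

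We need point sets to which this applies. Refining the construction of Tóth (2001), Kovács and Tóth (2020, Lemma 1 and the set $S'$ in the proof of Lemma 2) give, for every $i>10$, a set of $k<4(i+1)2^{(i^2+i)/2}$ points with more than $\frac132^{(i^2+3i)/2}$ halving lines. The first coordinates are distinct multiples of $k^{-10}$ in an interval of length 2. After rescaling, this provides for every large $Q$ a set as in Lemma 10 with $\lg\lambda=\Omega(\sqrt{\lg Q})$.

**Theorem 11** *For every fixed $s\ge2$, as $n\to\infty$,*
$$\operatorname{VCdim}(H[s])\ge s\lg n+(s-\tfrac12)\lg\lg n+\Omega\bigl(\sqrt{\lg\lg n}\bigr).$$

**Proof.** Take such a set with $Q=\lfloor L^{1/5}\rfloor$. Let $m_2$ be the largest even integer not exceeding
$$L+\tfrac32\lg L+\lg\lambda-6\lg\lg L-c,$$
where $c$ is a large constant. For large $n$ we have $L\le m_2\le2L$, and Lemma 10 gives $2^{m_2}\nu^*(m_2)^2\le2^{L-3}\le q^2$. So two lists of at most $q$ vectors cover all patterns of length $m_2$ with bias.

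Use these lists on block $B_1$ in the proof of Theorem 6. Since $w_1=1$, we can give the whole function the bias that this block requires. As in Theorem 8, we multiply all other rows by a large constant so that the bias does not affect them. The number of shattered rows is
$$2m_0+m_2+(s-2)m_1\ge sL+(s-\tfrac12)\lg L+\lg\lambda-6\lg\lg L-O(s).$$
Finally, $L=\lg n+O(1)$ and $\lg\lambda=\Omega(\sqrt{\lg L})$. □

A recent preprint of Gu (2026, Theorem 1.3, as stated by Cao, Qi & Wang, 2027) shows that, for every $\delta>0$, at most $O_\delta(mk^\delta)$ subsets of size $k\le m/2$ can be cut off by lines from $m$ points in general position in the plane. We rely on it only for the following.

**Corollary 12** *$\operatorname{VCdim}(H[2])=2\lg n+\frac32\lg\lg n+\rho(n)$, where $\rho(n)=o(\lg\lg n)$ and $\rho(n)=\Omega(\sqrt{\lg\lg n})$.*

**Proof.** Gu's theorem gives $\kappa_2(m)=O(m^{1+\delta})$ for every $\delta>0$. Apply Theorems 9 and 11. □

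Thus the bounded remainder, which holds for stumps and for every fixed $s$ without a bias, fails as soon as a bias is combined with two features.

One gap remains. For fixed $s\ge3$ we have placed the coefficient of $\lg\lg n$ in $\operatorname{VCdim}(H[s])$ between $s-\frac12$ and $s-\epsilon_s$. By Theorem 9 it equals $s-\frac12$ if $\kappa_s(m)=m^{s-1+o(1)}$. That estimate is open already for $s=3$ (Cao et al., 2027).
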